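# Completeness of possibilistic resolution : a direct proof for necessity-valued clauses

Claude

*Autonomous unpublished manuscript*

**Abstract :** Dubois, Lang and Prade showed that a finite set of necessity-valued first-order clauses with inconsistency degree α > 0 has a resolution refutation of weight α. The usual proof passes to a level cut and appeals to the completeness of classical resolution. This note gives a short proof from the definitions. A single identity shows that the ground atoms can be assigned truth values one after another without raising the greatest weight of a falsified derivable clause. The interpretation so obtained certifies that the best refutation has the required weight. Level cuts, classical completeness and Herbrand's theorem are not invoked. The argument also covers resolution with most general unifiers and, with a supremum in place of a maximum, infinite bases. Possibility-valued clauses are not considered.

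## 1. Introduction

Completeness results in possibilistic logic are usually obtained by reduction to a logic without weights. Dubois, Lang and Prade [2, Theorem 2] established that resolution is refutation complete for necessity-valued clauses (see also [8, Proposition 4]). Their argument consists of four lemmas, stated without proof. These lead from the inconsistency degree α to the classical inconsistency of the α-cut, i.e. of the clauses of weight at least α, and then back to a weighted refutation. Hollunder [4] characterizes possibilistic entailment by cuts, and Jain and Basu [6] recently used cuts for a Hilbert system over a paraconsistent logic. For resolution, the shortest proof we know of is this same reduction (see e.g. Imaz [5]).

The reduction leaves the main work to the classical completeness theorem. Robinson [9] proves that theorem by combining Herbrand's theorem, a model construction for finite sets of ground clauses, and the lifting of ground derivations. Bezem [1] avoids Herbrand's theorem by applying Zorn's lemma to infinite sets of ground clauses (see also Socher-Ambrosius [10]). Gallier [3] treats the finite propositional case by transforming refutations recursively.

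The proof given here has no reduction step. To a set S of ground literals we attach the best weight w(S) of a derivable clause included in S. The resolution rule gives

$$w(S)=\min\big(w(S\cup\{A\}),\ w(S\cup\{\neg A\})\big),$$

and it only remains to follow the smaller term, atom after atom. Building a model one atom at a time is Robinson's idea from the ground case [9], and it also underlies the semantic trees of Kowalski and Hayes [7]. What we add is the invariant w, with which this one construction proves the whole weighted first-order theorem.

After recalling the definitions and the rules, we give the proof in Section 4. Then we adapt it to most general unifiers, infinite bases and variable weights. Lastly, we run it on an example.

## 2. Background

We work in first-order logic without built-in equality, which includes propositional logic. The conventions are as follows :

- A *clause* is a finite set of literals, read as the universal closure of their disjunction. It is false in an interpretation I when some assignment of its variables makes all its literals false. In particular the empty clause ∅ is always false.
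- A *necessity-valued clause* (c (N α)) is a clause c with a *weight* α ∈ [0,1], understood as a lower bound of the necessity of c.
- A *base* $\mathcal H$ is a set of necessity-valued clauses. It is finite, as in the semantics of [2], except in Section 6.
- The language consists of the symbols of $\mathcal H$, with a constant added if there is none. The ground atoms of a finite base can therefore be listed in a finite or infinite sequence $A_1, A_2,\dots$
- A *Herbrand interpretation* has the ground terms as its domain, each term denoting itself. It is specified by an arbitrary choice of truth values for the ground atoms.
- The supremum of an empty set of weights is 0.

## 3. Possibilistic resolution

We use the two patterns of [2] for necessity-valued clauses. The resolution rule is

$$\frac{(c\ (N\ \alpha))\qquad (d\ (N\ \beta))}{\big((c\setminus\{A\})\cup(d\setminus\{\neg A\})\ \ (N\ \min(\alpha,\beta))\big)}\tag{1}$$

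where A is an atom with A ∈ c and ¬A ∈ d. The particularization rule is

$$\frac{(c\ (N\ \alpha))}{(c\theta\ (N\ \alpha))}\tag{2}$$

where θ is any substitution.

A weighted clause is *derivable* if it is obtained from $\mathcal H$ by finitely many (possibly zero) applications of these rules. Its weight is then one of the weights occurring in $\mathcal H$. A derivation of (∅ (N α)) is an *α-refutation*, or refutation of weight α.

## 4. Semantics and completeness

In [2], an interpretation I is a model of (c (N α)) to the degree 1 if c is true in I, and to the degree 1 − α otherwise. It is a model of $\mathcal H$ to the least of these degrees, which is 1 − v(I), where

$$v(I)=\sup\{\alpha : (c\ (N\ \alpha))\in\mathcal H,\ c \text{ is false in } I\}.$$

The inconsistency degree is defined as $1-\max_I(1-v(I))$, that is,

$$\mathrm{Inc}(\mathcal H)=\min_I v(I),$$

where I ranges over all interpretations.

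<u>Theorem 1</u> (soundness) : If (c (N α)) is derivable and c is false in I, then α ≤ v(I).

<u>Proof</u> : If the conclusion of a rule is false in I, so is one of its premises. For (1), an assignment falsifying the conclusion falsifies c if it makes A false, and d if it makes A true. For (2), a true clause has only true instances. Moreover each premise has a weight at least that of the conclusion. Going back through the derivation, we thus reach a clause of $\mathcal H$ which is false in I and has weight at least α. Q.E.D.

<u>Theorem 2</u> (completeness) : Let $\mathcal H$ be a finite set of necessity-valued clauses. If Inc($\mathcal H$) = α > 0, then $\mathcal H$ has an α-refutation, and no refutation of greater weight.

<u>Proof</u> : For any set S of ground literals, put

$$w(S)=\sup\{\beta : (c\ (N\ \beta)) \text{ is derivable and } c\subseteq S\}.$$

Thus w(∅) is the supremum of the weights of refutations. For every ground atom A we have

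$$w(S)=\min\big(w(S\cup\{A\}),\ w(S\cup\{\neg A\})\big).\tag{3}$$

Indeed, ≤ holds because w increases with S. For ≥, let c ⊆ S ∪ {A} and d ⊆ S ∪ {¬A} be derivable with weights β and γ (if there is no such pair, the right-hand side is 0). If A ∉ c, then c ⊆ S. If ¬A ∉ d, then d ⊆ S. Otherwise their resolvent on A is included in S. In each case w(S) ≥ min(β,γ), and taking suprema gives (3).

Start from $S_0=\emptyset$. By (3), we can form $S_n$ by adding to $S_{n-1}$ one of $A_n$, $\neg A_n$ without changing the value of w. Let S be the union of the $S_n$. A clause is finite, so if it is included in S it is included in some $S_n$. Hence w(S) = w(∅).

Since S contains exactly one of $A_n$, $\neg A_n$ for each n, there is a Herbrand interpretation I whose false ground literals are exactly those of S. A clause of $\mathcal H$ which is false in I has a ground instance included in S, and by (2) this instance is derivable with the same weight. So v(I) ≤ w(S), and

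$$\mathrm{Inc}(\mathcal H)\ \le\ v(I)\ \le\ w(S)\ =\ w(\emptyset)\ \le\ \mathrm{Inc}(\mathcal H),\tag{4}$$

the last inequality being Theorem 1 for the empty clause. Thus w(∅) = α. This supremum is attained, since it is positive and only finitely many weights occur. Q.E.D.

*N.B. :* The hypothesis "α-inconsistent" of [2] can also be read as Inc($\mathcal H$) ≥ α, an α-refutation then being one of weight at least α. Theorem 2 covers this reading too, since it gives a refutation of weight exactly Inc($\mathcal H$).

<u>Remark</u> : A finite S, read as a disjunction, is equivalent to (S ∨ A) ∧ (S ∨ ¬A). So (3) says that derivable weights obey an instance of the axiom N(p ∧ q) = min(N(p), N(q)) of necessity measures. This is the only instance needed for completeness.

## 5. Extension to most general unifiers

A theorem prover replaces (1) and (2) by a single rule, the weighted form of Robinson's. Rename the premises (c (N β)) and (d (N γ)) so that they share no variable. Choose a non-empty set P ⊆ c of positive literals and a non-empty set Q ⊆ d of negative literals. If the atoms of P ∪ Q have a most general unifier σ, infer

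$$(r\ (N\ \min(\beta,\gamma))),\qquad r=\big((c\setminus P)\cup(d\setminus Q)\big)\sigma.\tag{5}$$

This rule rests on the unification theorem [9] : a finite non-empty set of atoms which has a unifier has a most general one, i.e. a unifier σ such that every unifier is of the form σλ. It is the only outside result used in this note, and it is used only in this section.

<u>Theorem 3</u> : Theorems 1 and 2 remain true when derivations use rule (5) alone.

<u>Proof</u> : In (5) we have Pσ = {B} and Qσ = {¬B} for some atom B. An assignment falsifying r therefore falsifies cσ or dσ, and Theorem 1 follows as before.

For Theorem 2, let w(S) now be the supremum of the weights of derivable clauses *having a ground instance* included in S. Then w(∅) keeps its meaning, and v(I) ≤ w(S) holds without rule (2). Only the inequality ≥ in (3) needs checking.

Let c and d be derivable with weights β and γ, and have ground instances included in S ∪ {A} and S ∪ {¬A} respectively. After renaming apart, these instances are cθ and dθ for a single θ. Put

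$$P=\{L\in c : L\theta=A\},\qquad Q=\{L\in d : L\theta=\neg A\}.$$

If P or Q is empty, then cθ or dθ is included in S. Otherwise θ unifies the atoms of P ∪ Q, so (5) applies and θ = σλ for some λ. Then rλ = (c∖P)θ ∪ (d∖Q)θ ⊆ S. In each case w(S) ≥ min(β,γ). Q.E.D.

The last paragraph is the classical computation which lifts one resolution step [9]. No induction over a ground derivation is required.

## 6. Extension to infinite bases and variable certainty weights

For an infinite base we keep the definition of v and put Inc($\mathcal H$) = $\inf_I v(I)$.

<u>Theorem 4</u> : For any set $\mathcal H$ of necessity-valued clauses, Inc($\mathcal H$) is the supremum of the weights of its refutations. If Inc($\mathcal H$) > 0 and only finitely many distinct weights occur in $\mathcal H$, this supremum is attained.

<u>Proof</u> : For a countable language, the proofs of Theorems 1 and 2 apply unchanged up to and including (4). For an uncountable language, well-order the ground atoms and take unions at limit stages. These unions preserve the value of w, again because clauses are finite. The last assertion follows as in Theorem 2. Q.E.D.

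Some restriction on the weights is needed for the supremum to be attained. The base made of $(p_n\ (N\ 1-1/n))$ and $(\neg p_n\ (N\ 1-1/n))$, for n ≥ 2, has inconsistency degree 1, whereas every derivable clause has weight less than 1.

Clauses with variable weights, (c(x) (N φ(x))), are introduced in [2, Section 5]. Suppose that φ is a fixed function of ground terms, independent of the interpretation, and that such a clause is read as the set of its ground instances (c(t) (N φ(t))). Theorem 4 then applies : the inconsistency degree is the supremum of the weights of the refutations built from these instances.

## 7. Illustrative example

Consider the following numerical instance of a base discussed in [2, Section 7] :

| | clause | weight |
|---|---|---|
| C1 | p | (N 0.8) |
| C2 | ¬p ∨ q | (N 0.6) |
| C3 | ¬q | (N 0.3) |

The other derivable clauses are (q (N 0.6)), (¬p (N 0.3)) and (∅ (N 0.3)), so w(∅) = 0.3. The construction of Section 4 takes two steps :

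- w({p}) = 0.8 and w({¬p}) = 0.3, hence $S_1$ = {¬p}.
- w({¬p, q}) = 0.6 and w({¬p, ¬q}) = 0.3, hence $S_2$ = {¬p, ¬q}.

The interpretation falsifying the literals of $S_2$ makes p and q true. It violates only C3, which shows that the inconsistency degree is at most 0.3. The refutation shows that it is at least 0.3.

## 8. Concluding remarks

Written out in full, the proof by cuts has three parts : the passage from the graded semantics to a cut, a proof of classical completeness, and the return from a classical refutation to a weighted one. In the proof above the first and third parts disappear, and the second is reduced to identity (3) and a recursion on the atoms. Carrying the weights through this recursion costs no additional step. When all weights equal 1, it is the classical construction run over all the ground atoms. In general, the chain (4) gives at once the weight of an optimal refutation and a best interpretation of the base.
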